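\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Asymptotics for the Covering Time of \textsc{rrt} Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\tau$ be the number of steps that a Rapidly-exploring Random Tree (\textsc{rrt}) with step size $\epsilon$ needs to come within $\epsilon$ of every point of the obstacle-free cube $[0,1]^d$. Anand and Devroye found the order of $\E[\tau]$. For fixed $d\ge2$ and $\epsilon\to0$ we show that
\[
\E[\tau]=\frac{2^{d-1}}{\omega_d\,\epsilon^d}\left(\log\frac1\epsilon+\log\log\frac1\epsilon+O(1)\right),
\]
where $\omega_d$ is the volume of the unit ball, and that the standard deviation is $\Theta(\epsilon^{-d})$. The same expansion holds in probability in every convex polytope, with an explicit leading constant. For the cube, we identify the form of all subsequential limit laws, and show that none is Gumbel when $d\ge3$. For $d=1$ we find the exact law of $\tau$.
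\end{abstract}

\tableofcontents

\section{Introduction}

LaValle's Rapidly-exploring Random Tree \cite{lavalle} is a standard tool of path planning. It repeatedly draws a uniform sample and moves at most $\epsilon$ towards it from the nearest vertex of the tree. Early analyses asked whether the tree eventually succeeds. Kuffner and LaValle \cite{kuffner} established probabilistic completeness, and Kleinbort et al.\ \cite{kleinbort} gave a proof with an exponentially decaying failure probability at fixed step size. Arnold et al.\ \cite{arnold} and Esposito \cite{esposito} studied the speed of growth in simplified models.

For the algorithm itself, Anand and Devroye \cite{ad} proved that the time $\tau$ needed to come within $\epsilon$ of every point of $[0,1]^d$ has mean $\Theta(\epsilon^{-d}\log(1/\epsilon))$. To our knowledge this is the best available result. Their lower and upper constants are $d2^{-d}/\omega_d$ and $d^{1+d/2}$, which in the plane are $1/(2\pi)$ and $4$.

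We close this gap and go on to the fluctuations. For fixed $d\ge2$ the constant is $2^{d-1}/\omega_d$, or $2/\pi$ in the plane. Theorem \ref{thm:cover} also gives the second term of the mean and the order of the variance. The remaining error in the mean is of the order of one standard deviation. In probability, the expansion extends to all convex polytopes. Theorem \ref{thm:law} shows that for the cube, every subsequential limit of the normalized covering time has a distribution function
\[
\E\exp\left(-A_1e^{-\theta}-A_2e^{-2\theta}\right).
\]
The coefficients come from the portions of the edges and of the two-dimensional faces that the tree leaves uncovered early on. We do not prove that all subsequences give the same limit.

The closest other work concerns balls with independent centres. Hall \cite{hall} and Janson \cite{janson} found limit laws in the absence of a boundary. Penrose \cite{penrose} treated boundaries, obtaining a strong law for convex polytopes and limit laws for smooth domains and for polytopes of dimension at most three. Our leading constant is the one in his strong law. We borrow from these papers the ideas of sorting holes by the face they lie near and of counting a hole through one extreme point.

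Those results do not apply directly to the \textsc{rrt}, whose vertices are dependent. A sample close to an uncovered point may fail to cover it, and a distant sample may cover it. We show that these two effects together shift the covering time by only $O(\epsilon^{-d})$ steps. No result of \cite{ad} is assumed, but two of its ideas are reused and credited below.

\subsection{Organization}

Section \ref{sec:def} fixes the notation. We then follow the tree through three phases. In the first (Section \ref{sec:one}), distant samples drive the growth, and we show that they shrink large holes quickly but leave many small ones. Section \ref{sec:connect} connects the small holes to those left by independent samples. In the second phase (Section \ref{sec:two}) the small holes die out, which gives the covering time. In the third (Section \ref{sec:three}) only a few holes remain, and we count them. Section \ref{sec:coupon} treats dimension one.

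\section{Definitions}\label{sec:def}

\subsection{Initial Framework}

\begin{dfn}
Let $M\subset\mathbb R^d$ be a convex polytope of volume one. Fix a root $X_0\in M$, and let the samples $Y_1,Y_2,\dots$ be independent and uniform on $M$. The parent of $X_i$ is the point $v$ of $\{X_0,\dots,X_{i-1}\}$ nearest to $Y_i$. If $|Y_i-v|\le\epsilon$, the sample is \emph{accepted} and $X_i=Y_i$. Otherwise it is \emph{steered} and
\[
X_i=v+\epsilon\,\frac{Y_i-v}{|Y_i-v|}.
\]
The \emph{covering time} $\tau$ is the least $n$ for which the closed balls $B(X_i,\epsilon)$, $0\le i\le n$, cover $M$.
\end{dfn}

The root may depend on $\epsilon$ in any deterministic way. Positive constants $c,C$ depend only on $M$ unless we say otherwise, and $\epsilon$ is small. For a set, $|\cdot|$ denotes volume in the appropriate dimension.

In the proofs we rescale by $L=1/\epsilon$, so that the space is $Q=LM$ and the step size is $1$. We also let the samples arrive at the times of an independent Poisson process of rate $L^d$. They then form a Poisson process of unit intensity on $Q\times(0,\infty)$.

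Let $D_t(x)$ be the distance from $x$ to the nearest vertex at time $t$. The \emph{vacant set} is $W_t=\{x\in Q:D_t(x)>1\}$, and $T$ is the first time it is empty. Given $\tau$, the time $T$ is a sum of $\tau$ independent exponential variables of mean $\epsilon^d$. Hence
\begin{equation}\label{eq:clock}
\E[T]=\epsilon^d\,\E[\tau],\qquad \E\left[(T-\epsilon^d\tau)^2\right]=\epsilon^d\,\E[T].
\end{equation}

If a sample $y$ is steered from the parent $v$ to the new vertex $X$, then $v$ was a nearest vertex for the whole segment $[v,y]$. So, just before the step,
\begin{equation}\label{eq:segment}
D(w)=1+|w-X|\qquad\text{for all }w\in[X,y].
\end{equation}
In particular, steered vertices are at distance at least $1$ from each other. This observation also underlies Lemma 1 of \cite{ad}.

\subsection{Covering Polytopes}

Until Section \ref{sec:coupon} we assume $d\ge2$. We count $M$ as one of its own faces and identify the faces of $M$ with those of $Q$.

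\begin{dfn}
For a face $F$ of dimension $k_F$, let $K_F$ be the cone generated by $M-z$, where $z$ is in the relative interior of $F$. Set
\[
a_F=|K_F\cap B(0,1)|,\qquad \kappa=\max_F\frac{k_F}{a_F}.
\]
A face attaining the maximum is \emph{critical}. The normalized covering time is
\[
Z_\epsilon=\frac{\epsilon^d\tau}{\kappa}-\log\frac1\epsilon-\log\log\frac1\epsilon.
\]
\end{dfn}

For the cube, $a_F=2^{k_F-d}\omega_d$. Thus $\kappa=2^{d-1}/\omega_d$, and the critical faces are those of dimensions $1$ and $2$. When $d=2$, the polygon $M$ is always critical. Write
\[
m_F(t)=(Lt)^{k_F}e^{-a_Ft},\qquad g(t)=Lte^{-t/\kappa},\qquad t(\theta)=\kappa(\log L+\log\log L+\theta).
\]
Then $m_F\le g^{k_F}$, with equality for critical faces, and
\begin{equation}\label{eq:g}
g(t(\theta))=\frac{t(\theta)}{\log L}\,e^{-\theta}.
\end{equation}
For a noncritical face and fixed $\theta$, we have $m_F(t(\theta))\to0$.

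Contracting $Q$ towards $x\in Q$ shows that $|B(x,r)\cap Q|\ge cr^d$ for $r\le\operatorname{diam}Q$. We need one finer fact about $a(x)=|B(x,1)\cap Q|$.

\begin{lem}\label{lem:geom}
For $x\in Q$, let $F=F(x)$ be the intersection of the facets whose hyperplanes meet $B(x,3)$, or $Q$ if there are none. Then $F$ is a nonempty face, $\dist(x,F)\le C$, the sets $Q$ and $F+K_F$ agree on $B(x,3)$, and
\[
a(x)\ge a_F+c\,\dist(x,\operatorname{aff}F).
\]
\end{lem}

\begin{proof}
Given a family of facets, let $h$ be the average distance to their hyperplanes. It is affine on $Q$ and vanishes exactly on their intersection. If the intersection is empty, then $h\ge cL$. If it is a face $F$, then
\begin{equation}\label{eq:height}
c\,\dist(\cdot,F)\le h\le\dist(\cdot,F)\qquad\text{on }Q,
\end{equation}
since by convexity it suffices to check the first inequality at the extreme points of $Q$. This gives the first two claims. The third holds because the other facets impose no constraint in $B(x,3)$.

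By the Brunn--Minkowski inequality, $f(w)=|B(w,1)\cap K_F|^{1/d}$ is concave on $K_F$. It is also invariant under translations along $F$. If $w\in K_F$ is nonzero and orthogonal to $F$, then $K_F-w$ contains $K_F$ as well as the points $-\lambda w\notin K_F$, $0<\lambda\le1$. So $f(w)>f(0)$. Compactness and concavity now give $f(w)\ge f(0)+c|w|$ for such $w$ with $|w|\le C$.
\end{proof}

\section{Phase 1---Initial Growth}\label{sec:one}

\subsection{Large Holes Shrink Quickly}

A vertex at distance $\rho$ from a point can be pulled towards it by any sample in a region of width about $\sqrt\rho$. The same width is behind the $O(\epsilon^{-3/2})$ hitting time bound of \cite{ad}. We use it to get a tail bound that does not involve $L$.

\begin{lem}\label{lem:descent}
For $x\in Q$, $r\ge2$ and $t\ge0$,
\[
\Pb[D_t(x)>r]\le\exp\left(Cr-ctr^{(d+1)/2}\right).
\]
\end{lem}

\begin{proof}
Suppose $D(x)=\rho\ge2$, and let $v$ be a nearest vertex. Consider a sample $y$ within $\sqrt\rho/10$ of a point $z$ in the middle third of $[x,v]$. Apply the inequality $|p+w|\le|p|+w\cdot p/|p|+|w|^2/(2|p|)$ with $w=y-z$, once for $p=z-x$ and once for $p=z-v$. The linear terms cancel, giving $|y-x|+|y-v|\le\rho+0.03$. So the new vertex $X$ satisfies
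\[
|X-x|\le(|y-v|-1)_++|y-x|\le\max\left\{\rho-0.97,\ \frac{2\rho}3+\frac{\sqrt\rho}{10}\right\}\le\rho-\frac12.
\]
The middle third holds the centres of at least $\sqrt\rho$ nonoverlapping balls of radius $\sqrt\rho/10$. Such samples therefore arrive at rate at least $c\rho^{(d+1)/2}$.

Given the past, the time that $D_t(x)$ spends in $(r+j/2,\,r+(j+1)/2]$ is thus dominated by an exponential variable of rate $\lambda_j=c(r+j/2)^{(d+1)/2}$. The total time $S$ spent above $r$ satisfies
\[
\E\left[e^{\lambda_0S/2}\right]\le\prod_{j\ge0}\left(1-\frac{\lambda_0}{2\lambda_j}\right)^{-1}\le\exp\Big(\sum_{j\ge0}\frac{\lambda_0}{\lambda_j}\Big)\le e^{Cr},
\]
because $(d+1)/2\ge3/2$. Markov's inequality finishes the proof.
\end{proof}

It follows that a bounded set stays empty with nearly the same exponential rate as it would for independent points.

\begin{lem}\label{lem:void}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every measurable $\Gamma\subset Q$ of diameter at most $5$,
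\[
\Pb[\Gamma\text{ contains no vertex at time }t]\le C_\eta e^{-(1-\eta)|\Gamma|t}.
\]
\end{lem}

\begin{proof}
Fix $x\in\Gamma$. By Lemma \ref{lem:descent}, there is an $r=r(\eta)$ with $\Pb[D_{\eta t/2}(x)>r]\le C_\eta e^{-|\Gamma|t}$. Suppose $D_{\eta t/2}(x)\le r$. Each later sample in $\Gamma$ is either accepted or produces a steered vertex in $B(x,r+10)$. That ball holds at most $m=m(\eta)$ steered vertices. So $\Gamma$ stays empty only if a Poisson variable of mean $\lambda=(1-\eta/2)|\Gamma|t$ is at most $m$. This has probability at most $C_\eta e^{-(1-\eta/2)\lambda}$.
\end{proof}

\subsection{Distant Samples Leave Holes}

For a lower bound, we must exclude the possibility that the initial growth already covers the critical faces. On a face of dimension at least two, there is a deterministic obstruction.

\begin{lem}\label{lem:far}
Let $\Sigma$ be a two-dimensional disc of radius $R\ge2$. Among the vertices within distance $2$ of $\Sigma$, at most $CR^{3/2}$ are at distance at least $32R^2$ from the sample that produced them.
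\end{lem}

\begin{proof}
Let $X$ be such a vertex. Write its sample as $X+\rho\nu$, with $|\nu|=1$ and $\rho\ge32R^2$. Let $X'$ be an earlier vertex within $2$ of $\Sigma$. Then $|X'-X-\rho\nu|\ge\rho+1$ and $|X-X'|\le4R$. Squaring gives
\[
\nu\cdot(X-X')\ge1-\frac{|X-X'|^2}{2\rho}\ge\frac34.
\]
Split the vertices being counted into $O(1)$ classes, so that within a class their components orthogonal to $\Sigma$ differ by at most $1/4$. Project one class onto the plane of $\Sigma$. For each projection $x$ after the first, there is then a unit vector $\hat\nu$ in the plane with $\hat\nu\cdot(x-x')\ge1/2$ for all earlier projections $x'$.

Let $\Psi$ be the integral, over the concentric disc of radius $5R$, of the distance to the set of projections seen so far. After the first point, $\Psi\le CR^3$. When $x$ arrives, consider the points
\[
x+\lambda\hat\nu+\mu\hat\nu^\perp,\qquad R\le\lambda\le2R,\quad|\mu|\le\sqrt R/2.
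\]
Each is at distance at least $\lambda+1/2$ from all earlier projections and at most $\lambda+1/8$ from $x$. So $\Psi$ drops by at least $\frac38R^{3/2}$, and this can happen only $CR^{3/2}$ times.
\end{proof}

No such bound holds on an edge, since a single branch could run along it. Instead we show that branches tend to drift away.

\begin{lem}\label{lem:edge}
Let $d\ge3$ and let $F$ be an edge of $Q$. For all sufficiently small $t_0>0$,
\[
\E\,|\{x\in F:D_{t_0}(x)\le2\}|\le C\left(Lt_0^{1/4}+L^{2/3}\right).
\]
\end{lem}

\begin{proof}
Take the affine function $h$ of \eqref{eq:height}, and note that $|Q\cap\{h\le r\}|\le CLr^{d-1}$. Only vertices in the tube $\{h\le2\}$ matter. Put $\beta=3/(4(d-1))$, and assume $t_0^{-\beta}\ge4$. A vertex of the tube produced at time $t\le t_0$ by a sample $y$ is called
\begin{itemize}
\item a \emph{head} if $h(y)\le2$;
\item \emph{steep} if $h(y)\ge t^{-\beta}$ and $D_{t-}(y)\le t^{-3\beta}$;
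\item \emph{exceptional} otherwise.
\end{itemize}
The root is also a head if it lies in the tube. Any other vertex of the tube has a larger value of $h$ than its parent. So the vertices of the tube split into subtrees, one for each head, along which $h$ increases.

A steep step increases $h$ by at least
\[
\frac{t^{-\beta}}{2D_{t-}(y)}\ge\frac12D_{t-}(y)^{-2/3}\ge\max\left\{\frac12t^{3/4},\ cL^{-2/3}\right\},
\]
where we used $2\beta\le3/4$. Consider a subtree with $n$ exceptional vertices whose head is born at time $t$. A path from the head has at most $4t^{-3/4}$ steep steps. Hence the subtree comes within $2$ of a part of $F$ of length at most $2(4t^{-3/4}+n+2)$. For the root's subtree, replace $4t^{-3/4}$ by $CL^{2/3}$. Heads are born at rate at most $CL$, so the terms other than $n$ contribute at most $CLt_0^{1/4}+CL^{2/3}$ in expectation.

It remains to count exceptional vertices. Samples with $h(y)<t^{-\beta}$ arrive at rate at most $CLt^{-3/4}$. For the other exceptional vertices, \eqref{eq:segment} gives $D_{t-}(y)>r:=\max\{t^{-3\beta},h(y)-2\}$. Since $tr^{(d-1)/2}\ge t^{-1/8}$, Lemma \ref{lem:descent} bounds the probability of this by $e^{-r}$ when $t_0$ is small. These vertices thus appear at mean rate at most $\int_Qe^{2-h}\le CL$. Integrating both rates over $(0,t_0)$ gives the result.
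\end{proof}

\section{A Connecting Lemma---Independent Samples}\label{sec:connect}

We now compare the tree with its own samples. Let $U(s,t)$ be the set of points of $Q$ at distance more than $1$ from every sample arriving during $(s,t]$. For $\Gamma\subset Q$, let $q_\Gamma(t)$ be the probability that $U(0,t)$ meets $\Gamma$, with $q_\Gamma(t)=1$ for $t\le0$. Put $a_\Gamma=\sup_{x\in\Gamma}a(x)$; for a face $F$, the symbol $a_F$ keeps its earlier meaning. One way for $\Gamma$ to stay uncovered is for a chosen uncovered point to stay uncovered. Hence
\begin{equation}\label{eq:shift}
q_\Gamma(t-s)\le e^{a_\Gamma s}q_\Gamma(t)\qquad(s\ge0).
\end{equation}

\begin{lem}\label{lem:iid}
Let $t\ge2$, and let $\Gamma^+$ be the $1/t$-neighbourhood of $\Gamma$ in $Q$. Then
\[
q_\Gamma(t)\le Ct^d\int_{\Gamma^+}e^{-ta(x)}\,dx,\qquad t^d\int_{\{x:F(x)=F\}}e^{-ta(x)}\,dx\le Cm_F(t).
\]
\end{lem}

\begin{proof}
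If $x\in\Gamma\cap U(0,t)$, then no point of $Q\cap B(x,1/t)$ has a sample within $1-1/t$. These points have volume at least $ct^{-d}$. A given point $\hat x$ has this property with probability at most $Ce^{-ta(\hat x)}$, so Markov's inequality gives the first bound. For the second, use Lemma \ref{lem:geom} and integrate over the $d-k_F$ directions orthogonal to $F$.
\end{proof}

\begin{dfn}
A point $x\in Q$ is \emph{sealed} at time $t$ if $D_t(z)<1$ for every $z\in Q$ with $|z-x|=1$.
\end{dfn}

A sealed point stays sealed. By \eqref{eq:segment}, the segment from a steered vertex to its sample cannot meet the unit sphere around a sealed point. So \emph{once $x$ is sealed, a new vertex lies in $B(x,1)$ if and only if its sample does}. The next lemma says that a long-lived hole is typically sealed early.

Let $Q'$ be the set of $x\in Q$ with $\dim F(x)\ge1$. The rest of $Q$ lies within a bounded distance of its extreme points.

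\begin{lem}[Connecting Lemma]\label{lem:connect}
Cut $Q'$ into cells $\Delta$ by a sufficiently fine grid, whose mesh depends only on $M$. Let $S_\Delta$ be the first time at which each point of $\Delta$ is covered or sealed. Then
\begin{enumerate}
\item[(i)] $W_t\cap\Delta=W_s\cap U(s,t)\cap\Delta$ whenever $S_\Delta\le s\le t$;
\item[(ii)] $\Pb[S_\Delta>s]\le Ce^{-(a_\Delta+c)s}$;
\item[(iii)] $\Pb[W_t\cap\Delta\ne\emptyset,\ S_\Delta\ge s]\le Ce^{-cs}q_\Delta(t)$.
\end{enumerate}
Moreover, $\Pb[W_t\not\subset Q']\le Ce^{-ct}$.
\end{lem}

\begin{proof}
Part (i) was just explained. For (ii), let the cells have diameter at most $\eta\le1/100$. Fix $x_0\in\Delta$ and a finite $\eta$-net of $Q\cap B(x_0,2)$.

If $S_\Delta>s$, there are $x\in\Delta$ and $z\in Q$ with $|z-x|=1$, $D_s(x)>1$ and $D_s(z)\ge1$. Choose a unit vector $\nu$ parallel to $F(x)$ with $\nu\cdot(z-x)\ge0$, and put $w=z+\nu/2$. Then $w\in Q$ by Lemma \ref{lem:geom}. Also $|w-x|\ge\sqrt5/2>1.11$ and $D_s(w)\ge1/2$. So, for a net point $w_0$ within $\eta$ of $w$, the balls $B(x_0,1-\eta)$ and $B(w_0,1/10)$ are disjoint and contain no vertex.

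Since $a(\cdot)$ is Lipschitz, these two balls meet $Q$ in volume at least $a_\Delta-C\eta+c_0$, where $c_0>0$ does not depend on $\eta$. Lemma \ref{lem:void} and a union bound over the net give
\[
\Pb[S_\Delta>s]\le C_\eta e^{-(1-\eta)(a_\Delta-C\eta+c_0)s}.
\]
Taking $\eta$ small proves (ii).

By (i), the strong Markov property and \eqref{eq:shift}, the probability in (iii) is at most
\[
\E\left[q_\Delta(t-S_\Delta);\,S_\Delta\ge s\right]\le q_\Delta(t)\,\E\left[e^{a_\Delta S_\Delta};\,S_\Delta\ge s\right],
\]
and (ii) applies. Finally, $Q\setminus Q'$ is covered by $O(1)$ balls of radius $1/2$ centred in $Q$. Such a ball contains no vertex if it meets $W_t$, so Lemma \ref{lem:void} gives the last claim.
\end{proof}

\section{Phase 2---Covering Times}\label{sec:two}

\begin{thm}\label{thm:cover}
Let $M$ be a convex polytope of volume one in dimension $d\ge2$. The following hold as $\epsilon\to0$, uniformly in the root.
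\begin{enumerate}
\item[(a)] The variables $Z_\epsilon$ are tight, and $\E[\tau]\sim\kappa\epsilon^{-d}\log(1/\epsilon)$.
\item[(b)] If some critical face has dimension at least two, then
\[
\E[\tau]=\frac\kappa{\epsilon^d}\left(\log\frac1\epsilon+\log\log\frac1\epsilon+O(1)\right),\qquad\operatorname{Var}(\tau)=\Theta\left(\epsilon^{-2d}\right).
\]
\end{enumerate}
In particular, (b) holds for every convex polygon, and for $[0,1]^d$ with $\kappa=2^{d-1}/\omega_d$.
\end{thm}

We begin with the lower bound. The plan is to create many sealed holes on a face and then wait for the samples to fill them.

\begin{lem}\label{lem:lower}
Let $F$ be a face of dimension $k$. Assume either that $k\ge2$ and $\delta=0$, or that $k=1$, $d\ge3$ and $\delta>0$. There is a constant $c_\delta>0$ such that, for $L$ large enough depending on $\delta$,
\[
\Pb[T\le t]\le\delta+\exp\left(-c_\delta m_F(t)\right)\qquad\text{for all }t\ge1.
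\]
Also, for each fixed $t\ge1$,
\[
\liminf_{L\to\infty}\Pb\left[\,|W_t\cap F|\ge c_\delta L^ke^{-a_Ft}\right]\ge1-\delta.
\]
\end{lem}

\begin{proof}
Call $x\in F$ \emph{protected} if $Q$ agrees with $x+K_F$ on $B(x,2)$, if $D(x)\ge1.4$, and if every point of $Q\cap\partial B(x,3/2)$ is within $1/5$ of a vertex. Then every $x'\in F\cap B(x,1/10)$ is vacant. It is also sealed: a point of $Q$ at distance $1$ from $x'$ is, by radial projection from $x$, within $0.6$ of $Q\cap\partial B(x,3/2)$.

We create protected points by prescribing samples. Given points $w_1,\dots,w_N$, we say that a ball \emph{follows this pattern} during a unit time interval if it receives exactly $N$ samples, the $i$-th within $1/10$ of $w_i$. If $|w_{i+1}-w_i|\le1/2$ and the $i$-th sample is accepted, then so is the next. The sets $Q\cap\partial B(x,3/2)$ above are path-connected, being sections of a convex cone in dimension $d\ge2$. A pattern with steps of length at most $1/2$ can therefore \emph{tour} such a set, passing within $1/10$ of all its points.

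\medskip\noindent\emph{Faces with $k\ge2$.}
Let $R$ be a large constant and $\ell=32R^2$. Choose at least $cL^k$ points $z_j\in F$ such that the balls $B(z_j,3\ell)$ are disjoint, miss the root, and meet $Q$ as they meet $z_j+K_F$. Consider one of them, $z=z_j$. In a two-dimensional disc $\Sigma\subset F$ with centre $z$ and radius $R$, fix at least $cR^2$ \emph{candidates}, at distance at least $5$ from each other and from $z$.

Let $\sigma_j$ be the first time that $D(z)\le\ell$. A vertex is within $1$ of its parent, so $D_{\sigma_j}(z)>\ell-1$. At that time no vertex is within $2$ of $\Sigma$.

Our pattern first repeats the point $z$ a total of $\lceil2\ell\rceil$ times. It then moves in steps of length at most $1/2$ and tours the sphere of radius $3/2$ around each candidate. It stays in $Q\cap B(z,2R)$ and at distance at least $3/2$ from all candidates. Let $G_j$ be the event that $B(z,3\ell)$ follows this pattern during $(\sigma_j,\sigma_j+1]$. Its probability is a constant $p>0$.

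Suppose $G_j$ occurs. Each steered sample in the first part of the pattern produces a vertex at distance at most $D(z)-0.8$ from $z$. So some sample of the first part is accepted, and only $O(R)$ of the steered vertices lie within $2$ of $\Sigma$. All later samples of the pattern are accepted. The accepted ones are at distance at least $1.4$ from all candidates. By Lemma \ref{lem:far}, samples outside $B(z,3\ell)$ put at most $CR^{3/2}$ vertices within $2$ of $\Sigma$. Each vertex is within $1.4$ of at most one candidate. If $R$ is large, some candidate $x_j$ is therefore protected at time $\sigma_j+1$. Take the first one in a fixed order, and put $x_j=z_j$ off $G_j$.

\medskip\noindent\emph{Edges.}
Call $x\in F$ \emph{good} if $D_{t_0}(x)>2$ and $D_{t_0}\le r/2$ throughout $Q\cap B(x,r)$. Cover this last set by $O(1)$ balls of radius $r/4$ centred in $Q$. Lemma \ref{lem:descent} then shows that the second condition fails with probability tending to $0$ as $r\to\infty$. Choose $t_0$ small by Lemma \ref{lem:edge}, and then $r>4$ large. By Markov's inequality, half of $F$ is good with probability at least $1-\delta$.

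Condition on a history up to time $t_0$ for which this happens. Choose at least $cL/r$ good points $x_j$ such that the balls $B(x_j,r)$ are disjoint and meet $Q$ as they meet $x_j+K_F$. No later sample outside $B(x_j,r)$ can produce a vertex in $B(x_j,2)$. Otherwise \eqref{eq:segment} would give a point of $Q\cap\partial B(x_j,r)$ with $D\ge r-1>r/2$.

Take a pattern that starts at the vertex nearest to $x_j$, walks straight to $\partial B(x_j,3/2)$, and tours it. Put $\sigma_j=t_0$, and let $G_j$ be the event that $B(x_j,r)$ follows the pattern during $(\sigma_j,\sigma_j+1]$. Its probability is at least some $p=p(r)>0$. On $G_j$, the point $x_j$ is protected at time $\sigma_j+1$.

\medskip\noindent\emph{Survival of the holes.}
In both cases, put
\[
\xi_j(t)=\left|F\cap B(x_j,1/10)\cap U(\sigma_j+1,\sigma_j+1+t)\right|.
\]
On $G_j$, the points measured here are vacant at time $\sigma_j+1+t$, and hence at time $t$. Thus
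\begin{equation}\label{eq:sum}
|W_t\cap F|\ge\sum_j\mathbf 1_{G_j}\,\xi_j(t).
\end{equation}

All the events $G_j$ and variables $\xi_j(t)$ are independent, conditionally on time $t_0$ in the edge case. Indeed, they are read from disjoint regions of space-time. Each region is a translate of a fixed set, and the translation is known when the region begins. To check that such regions carry independent Poisson processes, compute the joint Laplace functional from the identity
\[
\E\exp\Big(-\sum_{\text{samples}}f\Big)=\exp\Big(-\int(1-e^{-f})\Big).
\]
This identity holds for predictable $f\ge0$ whenever the integral is a finite constant, by the exponential martingale of the Poisson process.

Now $\E[\xi_j(t)]=ce^{-a_Ft}$. For $x,y\in F\cap B(x_j,1/10)$, the sets $Q\cap B(x,1)$ and $Q\cap B(y,1)$ are translates of one convex body of volume $a_F$. Their union has volume at least $a_F+c|x-y|$, and so $\E[\xi_j(t)^2]\le Ct^{-k}e^{-a_Ft}$. By the Cauchy--Schwarz inequality,
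\[
\Pb[\xi_j(t)>0]\ge ct^ke^{-a_Ft}.
\]
The sum in \eqref{eq:sum} has at least $c_\delta L^k$ independent bounded terms. Multiplying the probabilities that they vanish gives the first claim, and Chebyshev's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
For the upper bound, sum Lemma \ref{lem:connect}(iii) with $s=0$ over the cells. The sets $\Delta^+$ have bounded overlap, so Lemma \ref{lem:iid} gives, for $t\ge2$,
\[
\Pb[T>t]\le Ce^{-ct}+C\sum_\Delta q_\Delta(t)\le Ce^{-ct}+C\sum_{k=1}^dg(t)^k.
\]
By \eqref{eq:g},
\begin{equation}\label{eq:uppertail}
\Pb[T>t(\theta)]\le Ce^{-c\theta}\qquad(\theta\ge0).
\end{equation}

Lemma \ref{lem:lower} applies to some critical face, since for $d=2$ we may use $Q$ itself. Together with \eqref{eq:g} and \eqref{eq:uppertail}, it shows that $T-t(0)$ is tight and that $\E[T]\sim\kappa\log L$. Now (a) follows from \eqref{eq:clock}.

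In (b) we may take $\delta=0$. Suppose $\theta\ge0$ and $t(-\theta)\ge1$. Considering $\theta\le\frac12\log L$ and $\theta>\frac12\log L$ separately in \eqref{eq:g} gives $g(t(-\theta))\ge ce^{\theta/2}$. Hence
\[
\Pb[T\le t(-\theta)]\le\exp\left(-ce^{\theta/2}\right),
\]
and also $\Pb[T\le1]\le e^{-cL}$. With \eqref{eq:uppertail}, this yields $\E[(T-t(0))^2]=O(1)$.

Finally, fix $\theta$ large enough that $\Pb[T\le t(\theta)]\ge1/2$. Lemma \ref{lem:lower} gives $\Pb[T>t(\theta+1)]\ge c$, so $\operatorname{Var}(T)\ge c$. Equation \eqref{eq:clock} transfers these estimates to $\tau$.
\end{proof}

\section{Phase 3---The Last Holes}\label{sec:three}

We now take $M=[0,1]^d$, so that $a_F=k_F/\kappa$ on the critical faces. Stop the tree after $n=\lfloor s\epsilon^{-d}\rfloor$ steps, where $s\ge2$ is fixed. This is a vanishing fraction of the covering time. Let $\Lambda_1$ be the total uncovered length on the edges of $M$, and $\Lambda_2$ the total uncovered area on its two-dimensional faces. With $b=\omega_{d-1}/\omega_d$, define
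\[
A_1=b\,e^{s/\kappa}\Lambda_1,\qquad A_2=\pi b^2e^{2s/\kappa}\Lambda_2.
\]

\begin{thm}\label{thm:law}
Let $M=[0,1]^d$ with $d\ge2$. For fixed $\theta\in\mathbb R$ and $s\ge2$,
\begin{equation}\label{eq:law}
\limsup_{\epsilon\to0}\E\left|\,\Pb[Z_\epsilon\le\theta\mid Y_1,\dots,Y_n]-e^{-A_1e^{-\theta}-A_2e^{-2\theta}}\right|\le C_\theta e^{-cs}.
\end{equation}
Every subsequential limit law of $Z_\epsilon$ has a distribution function
\[
G(\theta)=\E\exp\left(-A_1^*e^{-\theta}-A_2^*e^{-2\theta}\right),
\]
where $A_1^*\ge0$ and $A_2^*\ge c$ almost surely, and $\E[A_1^*+A_2^*]\le C$. If $d\ge3$, then $A_1^*>0$ almost surely and $G$ is not a Gumbel distribution function.
\end{thm}

\begin{proof}
Let $\sigma$ be the arrival time of the $n$-th sample, so that $\sigma\to s$ in probability. Put $t=t(\theta)$, $u=t-s$ and $U=U(\sigma,\sigma+u)$. The set $U$ is independent of the history up to $\sigma$. Limits are taken as $L\to\infty$ with $s$ and $\theta$ fixed. In particular,
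\begin{equation}\label{eq:u}
L\,\frac u\kappa\,e^{-u/\kappa}\to e^{s/\kappa-\theta},
\end{equation}
and $u^d\int_Qe^{-ua(x)}dx=O(1)$ by Lemma \ref{lem:iid}.

\medskip\noindent\emph{Step 1: removing the steering.}
Suppose $|\sigma-s|\le1$ and that $W_{\sigma+u}$ and $W_\sigma\cap U$ differ on a cell $\Delta$. Then $S_\Delta>s-1$, and $\Delta$ meets $W_{t-1}$ or $U(s+1,t-1)$. By Lemma \ref{lem:connect} and \eqref{eq:shift}, this has probability at most
\[
Ce^{-cs}q_\Delta(t-1)+\Pb[S_\Delta>s-1]\,q_\Delta(t-s-2)\le Ce^{-cs}q_\Delta(t).
\]
Outside $Q'$, both sets are empty with probability $1-o(1)$. Summing over the cells gives
\begin{equation}\label{eq:couple}
\Pb[W_{\sigma+u}\ne W_\sigma\cap U]\le C_\theta e^{-cs}+o(1),
\end{equation}
where $C_\theta$ is locally bounded in $\theta$.

\medskip\noindent\emph{Step 2: one point for each hole.}
For a critical face $F$, let $F^{(r)}$ be its set of points at distance at least $r$ from its relative boundary. Call $x\in F^{(10)}$ a \emph{leader} if it is the lexicographically smallest point of $\overline{U\cap F}\cap B(x,5)$. Distinct leaders are more than $5$ apart, whether or not they lie on the same face.

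Fix $\eta\in(0,1/2)$ and put $\rho=u^{-3/4}$. We claim that the following three statements hold with probability $1-o(1)$.

First, each point of $U$ is within $\rho$ of $F^{(20)}$ for some critical $F$. To see this, apply Lemma \ref{lem:iid} to the remaining points and split the integral according to $F(x)$. Noncritical faces contribute $o(1)$. For a critical face, points at distance at least $\rho/2$ from it gain a factor $e^{-cu\rho}$ by Lemma \ref{lem:geom}. Points within a bounded distance of its relative boundary contribute $O(1/L)$.

Second, if $x\in U$ is within $\rho$ of $F^{(20)}$, then its projection $x'$ onto $F$ is in $U$. Otherwise some sample $y$ has $|y-x'|\le1<|y-x|$. Comparing the coordinates orthogonal to $F$ shows that $y$ is within $\rho$ of a facet containing $F$. Then each $\hat x\in Q\cap B(x,1/u)$ has no sample within $1-1/u$, but has one in the set
\[
\{y:1-1/u<|y-\hat x|\le1+2\rho,\ y\text{ is within }\rho\text{ of a facet containing }F\}.
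\]
This set has volume $O(\rho^2)$, because $\hat x$ is within $2\rho$ of $F$. The argument of Lemma \ref{lem:iid} bounds the probability by $Cu\rho^2\cdot u^d\int_Qe^{-ua(x)}dx=O(u^{-1/2})$.

Third, there are no $x\in U\cap F^{(20)}$ and $y\in U\cap F$ with $\eta\le|x-y|\le7$. Indeed, put $k=k_F$ and round both points to a grid of mesh $1/u$ in $F$. There are $O(L^ku^{2k})$ pairs. For each pair, the required absence of samples has probability at most $Ce^{-(a_F+c\eta)u}$. The product tends to $0$ by \eqref{eq:u}.

When all three statements hold, take $x\in U$ with projection $x'$. The smallest point of $\overline{U\cap F}\cap B(x',6)$ lies in $B(x',\eta)$ and is a leader. So every point of $U$ is within $2\eta$ of a leader.

\medskip\noindent\emph{Step 3: the intensity of leaders.}
The unit balls around the samples cut intervals from an edge and discs from a two-dimensional face. Call a point of $F^{(10)}$ a \emph{tip} if it lies on the boundaries of exactly $k=k_F$ of these sets, lies in no other, and is a strict local minimum of the first free coordinate on $\overline{U\cap F}$. Almost surely every leader is a tip. By the multivariate Mecke formula \cite{last}, tips have constant intensity $\beta_ku^ke^{-ku/\kappa}$, with $\beta_k$ as follows.

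On an edge, intervals have intensity $u2^{1-d}\omega_{d-1}=ub/\kappa$, and each has one right endpoint. So $\beta_1=b/\kappa$.

On a two-dimensional face, the circles have total length per unit area
\[
u\,2^{2-d}\int_{\{w\in\mathbb R^{d-2}:|w|\le1\}}2\pi\sqrt{1-|w|^2}\,dw=\frac{2\pi ub}\kappa,
\]
and their outer normals are uniformly distributed. An uncovered crossing is a tip when the two normals make angles $\phi$ and $-\psi$ with the first axis, where $\phi,\psi>0$ and $\phi+\psi<\pi$. Crossings are weighted by the sine of the angle between the normals. Hence
\[
\beta_2=\left(\frac b\kappa\right)^2\iint_{\phi,\psi>0,\ \phi+\psi<\pi}\sin(\phi+\psi)\,d\phi\,d\psi=\pi\left(\frac b\kappa\right)^2.
\]

Given a tip $x$ and its $k$ samples, the other samples form a Poisson process of intensity $u$ on $Q\setminus B(x,1)$. By compactness, with probability tending to one they cover all of $F\cap B(x,6)$ outside any fixed neighbourhood of $x$. So $x$ is a leader with probability tending to one. The law of the $k$ samples relative to $x$ does not depend on $u$. By dominated convergence and \eqref{eq:u}, the intensity $\mu_k$ of leaders satisfies
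\begin{equation}\label{eq:mu}
L\mu_1\to b\,e^{s/\kappa-\theta},\qquad L^2\mu_2\to\pi b^2e^{2s/\kappa-2\theta}.
\end{equation}

\medskip\noindent\emph{Step 4: counting leaders.}
Let $N$ be the number of leaders in $W_\sigma$. Since $W_\sigma$ is relatively open, $N>0$ implies $W_\sigma\cap U\ne\emptyset$. Conversely, suppose that $W_\sigma\cap U\ne\emptyset$ and $N=0$. On the event of Step 2, some leader then satisfies $1-2\eta<D_\sigma\le1$.

The expected number of vertices within $1$ of $F$ at time $\sigma$ is at most $C(1+s)L^k$, since the steered ones are separated and the others are samples. Each contributes at most $C\sqrt\eta$ to the measure of $F\cap\{1-2\eta<D_\sigma\le1\}$. By \eqref{eq:mu}, such a leader exists with probability $O(\sqrt\eta)$. As $\eta$ is arbitrary, the events $\{N=0\}$ and $\{W_\sigma\cap U=\emptyset\}$ differ with probability $o(1)$.

Now condition on the history up to $\sigma$. Cut each $W_\sigma\cap F^{(10)}$ by a grid into pieces of diameter at most $1$. Let $I_i$ indicate that the $i$-th piece contains a leader. Then $N=\sum_iI_i$, and \eqref{eq:mu} shows that its conditional mean is
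\[
\lambda=A_1e^{-\theta}+A_2e^{-2\theta}+o(1),
\]
uniformly in the history. Each $I_i$ is independent of the family of indicators of pieces more than $15$ away. Write $i\sim j$ for the other pairs, including $i=j$. The Chen--Stein bound \cite[Theorem 1]{agg} states that
\[
\left|\Pb[N=0]-e^{-\lambda}\right|\le\sum_{i\sim j}\E[I_i]\E[I_j]+\sum_{i\sim j,\ i\ne j}\E[I_iI_j].
\]
Two distinct pieces that both contain leaders are at least $3$ apart, and the $1/4$-neighbourhood of each meets $U$. For such pieces these two events are independent. By Lemma \ref{lem:iid}, each has probability $O(u^dL^{-k})$, where $k$ is the dimension of the piece's face. Both sums are therefore $O(u^{2d}/L)=o(1)$.

With \eqref{eq:couple}, this proves \eqref{eq:law} with the event $\{W_{\sigma+u}=\emptyset\}$ in place of $\{Z_\epsilon\le\theta\}$. That event is $\{\tau\le n+N'\}$, where $N'$ is an independent Poisson variable of mean $uL^d$. Moreover, $\epsilon^d(n+N')-t(\theta)\to0$ in probability. The function $\theta\mapsto\exp(-A_1e^{-\theta}-A_2e^{-2\theta})$ is $1$-Lipschitz whatever the values $A_1,A_2\ge0$. Applying our estimate at $\theta\pm\eta$ and letting $\eta\to0$ gives \eqref{eq:law}.

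\medskip\noindent\emph{Step 5: the coefficients.}
With probability $1-o(1)$ we have $W_{s+1}\subset W_\sigma\subset W_{s-1}$. For $x\in F^{(10)}$ in the cell $\Delta$, Lemma \ref{lem:connect} gives
\[
\Pb[x\in W_{s-1}]\le\E\left[e^{-a(x)(s-1-S_\Delta)}\right]\le Ce^{-a_Fs}.
\]
So $\limsup\E[A_1+A_2]\le C$. By Lemma \ref{lem:lower}, $\Pb[A_2\ge c]\to1$. If $d\ge3$, that lemma also gives $\liminf\Pb[A_1\ge c_\delta]\ge1-\delta$ for every $\delta>0$. None of these constants depends on $s$.

Given a sequence $\epsilon\to0$, pass to a subsequence along which $(A_1,A_2)$ converges in law for every integer $s\ge2$. These limits are tight in $s$, so they have a limit point $(A_1^*,A_2^*)$ as $s\to\infty$. It inherits the bounds above, and \eqref{eq:law} shows that $\Pb[Z_\epsilon\le\theta]\to G(\theta)$ along the subsequence.

Finally, let $d\ge3$. Then $1-G(\theta)\sim\E[A_1^*]e^{-\theta}$ as $\theta\to\infty$, with $\E[A_1^*]>0$. On the other hand, $G(\theta)\le\exp(-ce^{-2\theta})$ for all $\theta$. No function of the form $\exp(-\gamma e^{-\alpha\theta})$ has both properties.
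\end{proof}

\section{The Coupon Collector Problem}\label{sec:coupon}

Anand and Devroye \cite{ad} compare their upper bound to coupon collecting. In dimension one the comparison can be made exact, and the $\log\log$ term disappears.

\begin{thm}\label{thm:line}
Let $M=[0,1]$ with root $v$, and put
\[
m=\left(\lceil v/\epsilon\rceil-1\right)_++\left(\lceil(1-v)/\epsilon\rceil-1\right)_+.
\]
Then $\tau$ is distributed as a sum of independent geometric variables with parameters $\epsilon,2\epsilon,\dots,m\epsilon$. In particular, $\E[\tau]=\epsilon^{-1}\sum_{j=1}^m1/j$, and $\Pb[\epsilon\tau-\log(1/\epsilon)\le\theta]\to\exp(-e^{-\theta})$ as $\epsilon\to0$.
\end{thm}

\begin{proof}
The interval between the extreme vertices is always covered. Suppose the rightmost vertex is at a distance in $(j\epsilon,(j+1)\epsilon]$ from $1$, with $j\ge1$. A sample in $[1-j\epsilon,1]$ lowers $j$ by exactly one, and any other sample leaves it unchanged. The right end is covered once the distance is at most $\epsilon$, in which case we set $j=0$. The same holds on the left, with an index $j'$.

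So $j+j'$ starts at $m$ and drops by one at each step with probability $(j+j')\epsilon$. Covering occurs when it reaches $0$. In continuous time, $T$ is therefore distributed as the maximum of $m=1/\epsilon+O(1)$ independent standard exponential variables. The limit follows from \eqref{eq:clock}.
\end{proof}

\section{Future Work}

Our results leave several questions open.
\begin{itemize}
\item Do the coefficients in Theorem \ref{thm:law} converge to deterministic values? This would give a limit law without subsequences. It seems to require showing that the tree forgets its large-scale history.
\item Is $A_1^*$ positive in the plane? The proof of Lemma \ref{lem:edge} needs $d\ge3$.
\item Does Theorem \ref{thm:cover}(b) hold when the only critical faces are edges?
\item Does the tree reach a fixed region in $O(1/\epsilon)$ expected steps? This question from \cite{ad} is not settled here.
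\end{itemize}

\section{Conclusion}

In a fixed obstacle-free convex polytope of volume one and dimension $d\ge2$, the \textsc{rrt} covers the space in $\kappa\epsilon^{-d}(\log(1/\epsilon)+\log\log(1/\epsilon))$ steps, up to an error of order $\epsilon^{-d}$ in probability. For cubes and convex polygons the expansion also holds in expectation, and $\epsilon^{-d}$ is the true size of the fluctuations.

The reason is that distant samples leave many holes, and a hole that lasts is soon sealed. From then on it is filled exactly as it would be by independent points. In the cube, the early growth affects the limit law only through the uncovered length of the edges and the uncovered area of the two-dimensional faces.

\end{document}
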